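\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\ad}{ad}
\newcommand{\Oall}{\textup{(O)}}
\newcommand{\Osq}{\textup{(O)}_{\rm sq}}
\newcommand{\Oq}{\textup{(O)}_{\rm quad}}
\newcommand{\Imet}{\textup{(I)}}
\newcommand{\Tdep}{\textup{(T)}}
\newcommand{\seeproof}[1]{\noindent\textit{Proof.} See Appendix~\ref{#1}.\par}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\title{When Gradient Flows Close:\\ Squared-Error Tests and the Remaining Smooth Case}
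\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Gradient flow on the parameters of a model moves the represented quantity with
a mobility that may depend on hidden coordinates. The flow closes from a given
initialization if one function of the represented quantity equals this mobility
for all tested losses. Tao classified closure for wide two-factor matrix
representations with full-row-rank factors, using arbitrary smooth losses as
tests. We give a classification with squared Frobenius error as the only test,
at every width and every initialization. If one factor has full row rank,
closure for targets in an arbitrarily small open set already forces closure for
all losses. Exactly one family closes for squared error but not for all losses:
one factor is zero, and the other is a scaled partial isometry of rank at least
two with deficient row rank. Strongly convex quadratics detect this family. We
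also determine which initializations admit a local invariant-level metric. For
general smooth representations of constant rank, we prove that closure for
autonomous losses implies closure for all time-dependent controls. When the
gradient-Lie rank is constant too, closure is equivalent to a local
invariant-level metric. This settles the open case of represented rank two and
Lie rank at least four. Neither rank hypothesis can be dropped from this
equivalence.
\end{abstract}

\section{Introduction}
Let $\Omega\subset\R^D$ be open and let $\phi:\Omega\to\R^d$ be smooth.
Minimizing $f\circ\phi$ by gradient flow, and writing $z=\phi(\theta)$, leads to
\begin{equation}\label{eq:flow}
 \dot\theta=-D\phi(\theta)^\top\nabla f(\phi(\theta)),\qquad
 \dot z=-M(\theta)\nabla f(z),\qquad M=D\phi\,D\phi^\top .
\end{equation}
The second equation is closed if the mobility $M$ can be read off from $z$.
Marcotte, Peyr\'e, and Gribonval~\cite{intrinsic} asked when one rule does this
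for all losses from a fixed initialization.

Tao~\cite{tao} proved two necessity theorems for this question. The first
classifies the closing initializations of $\phi(U,V)=UV^\top$ when the width
exceeds both output dimensions and both factors have full row rank. The second
shows that, under constant representation rank $q$ and constant gradient-Lie
rank $p$, closure comes from a metric on a level set of conservation laws. It
covers analytic maps, and smooth maps except when $q=2$ and $p\ge4$.

Both proofs use losses built to make the flow follow prescribed curves. They
therefore leave room for many more initializations to close under the losses
used in training. The concern is real: linear losses close locally at every
submersion \cite[Proposition~6.1]{tao}. We show that for two factors the
plain loss $\frac12\|UV^\top-Y\|_F^2$ is as strong a test as all losses
together, apart from one explicit singular family. We also remove the width and
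rank assumptions from the first theorem and the excluded regime from the second.

\paragraph{Results and reading guide.}
Theorem~\ref{thm:class} classifies all two-factor initializations for squared
error, for strongly convex quadratics, for all losses, and for the
invariant-level metric. Its necessity proof treats squared error with a distant
target as a perturbation of a linear loss. The first variation is an explicit
commutator (Lemma~\ref{lem:variation}), which constrains the initial Gram
matrix. Theorem~\ref{thm:bridge} treats smooth representations of any constant
rank. Its new ingredient is a shear that moves the end of an embedded arc
without creating self-intersections (Lemma~\ref{lem:shear}). The square-root
flows in the positive cases are known; Section~\ref{sec:related} gives the
attributions. The appendices contain all proofs.

\section{Problem Setting and Definitions}
We follow the conventions of \cite{intrinsic,tao}. The initialization $\theta_0$
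is fixed, and losses are $C^2$ functions on all of $\R^d$.

\begin{definition}[Closure for a family of losses]
A family $\mathcal F$ of losses \emph{closes} at $\theta_0$ if there are an open
set $\mathcal U\ni\theta_0$ and a map $K:\R^d\to\R^{d\times d}$ with the
following property. For each $f\in\mathcal F$, the forward solution of
\eqref{eq:flow} from $\theta_0$ satisfies $M(\theta(t))=K(\phi(\theta(t)))$ until
it first leaves $\mathcal U$. No regularity is required of $K$. Property $\Oall$
is closure of the family of all losses.
\end{definition}

We use two smaller families. For a positive definite $\mathcal Q$ and a target
$Y$, put
\[
 f_{\mathcal Q,Y}(z)=\tfrac12\langle z-Y,\mathcal Q(z-Y)\rangle .
\]
Property $\Oq$ is closure of all these losses, and $\Osq$ is closure of those
with $\mathcal Q=I$.

\begin{definition}[Invariant-level metric]
A conservation law is a $C^1$ function $h$ near $\theta_0$ with
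$D\phi\,\nabla h=0$. Property $\Imet$ holds if there are finitely many
conservation laws $h=(h_1,\dots,h_k)$ and a $C^1$ map
$\overline K:\R^d\to\R^{d\times d}$ such that $M=\overline K\circ\phi$ at all
points of $\{h=h(\theta_0)\}$ near $\theta_0$.
\end{definition}

\begin{definition}[Time-dependent closure]
Property $\Tdep$ holds if there are an open set $\mathcal U\ni\theta_0$ and a
smooth $\overline K:\R^d\to\R^{d\times d}$ such that $M=\overline K\circ\phi$
along every solution of $\dot\theta=D\phi(\theta)^\top g(t)$ from $\theta_0$,
with $g$ piecewise continuous, until it first leaves $\mathcal U$.
\end{definition}

Each of $\Imet$ and $\Tdep$ implies $\Oall$, and
$\Oall\Rightarrow\Oq\Rightarrow\Osq$. The \emph{Lie rank} at $\theta$ is the
dimension of the span of the values at $\theta$ of the fields $\nabla\phi_i$ and
their iterated brackets.

\section{Complete classification of two-factor initializations}
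Let $n,m,r\ge1$, $U\in\R^{n\times r}$, $V\in\R^{m\times r}$, and
$\phi=Z=UV^\top$. Matrix spaces carry the Frobenius inner product. Write
\[
 F=\begin{bmatrix}U\\V\end{bmatrix},\quad
 C=FF^\top=\begin{bmatrix}A&Z\\Z^\top&B\end{bmatrix},\quad
 J=\diag(I_n,-I_m),\quad S=F^\top JF,\quad
 H_G=\begin{bmatrix}0&G\\G^\top&0\end{bmatrix}.
\]
The flow and its mobility are
\begin{equation}\label{eq:factor}
 \dot F=-H_{\nabla f(Z)}F,\qquad M_C[G]=AG+GB .
\end{equation}
A subscript $0$ denotes initial values, $M_0=M_{C_0}$, and $s=\rank F_0$. The
eigenvalues of $M_C$ are the sums of an eigenvalue of $A$ and one of $B$, so
\begin{equation}\label{eq:rank}
 \rank M_C=nm-(n-\rank U)(m-\rank V).
\end{equation}
In particular $M_0$ is invertible exactly when $U_0$ or $V_0$ has full row rank.

The classification is expressed through the relation
\begin{equation}\label{eq:R}
 CJC=cC+\delta J,\qquad c\in\R,\quad\delta\ge0 .
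\end{equation}
For $C\ne0$ the constants are unique when they exist; for $C=0$ we take
$c=\delta=0$. If $\delta>0$, the relation says that $JC$ has one positive and one
negative eigenvalue, with multiplicities $n$ and $m$. If $\delta=0$, it says that
$U^\top U-V^\top V=cI$ on $(\ker F)^\perp$. We distinguish three disjoint types of
initialization, each of which satisfies \eqref{eq:R}.
\begin{description}
\item[Type 1.] $C_0$ satisfies \eqref{eq:R} with $\delta>0$; or with $\delta=0$,
 $c>0$, $s=n$; or with $\delta=0$, $c<0$, $s=m$.
\item[Type 2.] $C_0$ satisfies \eqref{eq:R} with $\delta=0$,
 $\rank U_0=\rank V_0$, and $F_0$ is not of type 1. Both ranks then equal $s$.
\item[Type 3.] $V_0=0$ and $A_0=c\Pi$, where $c>0$ and $\Pi$ is an orthogonal
 projector of rank $s$ with $1\le s<n$; or the same holds with the two factors,
 and $n$ and $m$, exchanged.
\end{description}

\begin{theorem}[All initializations and squared-error tests]\label{thm:class}
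Let $n,m,r\ge1$ and $F_0$ be arbitrary.
\begin{enumerate}
\item[\textup{(i)}] $\Osq$ holds if and only if $F_0$ has type 1, 2, or 3.
\item[\textup{(ii)}] $\Oq$ and $\Oall$ are equivalent. They hold if and only if
 $F_0$ has type 1, type 2, or type 3 with $s=1$.
\item[\textup{(iii)}] $\Imet$ holds if and only if $F_0$ has type 1, type 2 with
 $s=r$, or type 2 with $c=0$ and $s=\min(n,m)$.
\item[\textup{(iv)}] Suppose $U_0$ or $V_0$ has full row rank. If the losses
 $\frac12\|Z-Y\|_F^2$ close for $Y$ in some nonempty open set, then $\Oall$ holds.
\end{enumerate}
\end{theorem}

\begin{table}[htbp]
\centering
\begin{tabular}{lccc}
\toprule
Initialization & Squared error & Quadratics, or all losses & Invariant-level metric\\
\midrule
Type 1 & yes & yes & yes\\
Type 2 & yes & yes & iff $s=r$, or $c=0$, $s=\min(n,m)$\\
Type 3 & yes & iff $s=1$ & no\\
Any other & no & no & no\\
\bottomrule
\end{tabular}
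\caption{Summary of Theorem~\ref{thm:class}(i)--(iii).}
\end{table}

When $r>\max(n,m)$ and both factors have full row rank, the only possibilities
are type 1 and type 2 with $c=0$ and $s=n=m$. These are the cases of
\cite[Theorem~3.1]{tao}. Part (iv) derives them from a much weaker hypothesis.

\subsection{The first variation around a linear loss}
Let $\mathfrak v(C)$ be the vector space of matrices $\eta=\diag(P,Q)$, with $P$
and $Q$ skew, such that $[\eta,C]=H_XC+CH_X$ for some $X\in\R^{n\times m}$. We
also write $\eta=(P,Q)$. In blocks the condition reads
\begin{equation}\label{eq:v}
 [P,A]=XZ^\top+ZX^\top,\qquad [Q,B]=X^\top Z+Z^\top X,\qquad PZ-ZQ=AX+XB .
\end{equation}
Put
\[
 q_*=nm-(n-s)_+(m-s)_+,\qquad C_G=e^{H_G}C_0e^{H_G},\qquad
 \widehat C=\diag(A,B).
\]
By \eqref{eq:rank}, $q_*$ bounds the rank of the mobility at every factor matrix
of rank $s$.

\begin{lemma}[The commutator obstruction]\label{lem:variation}
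Fix $\mathcal Q\succ0$, and suppose the losses $f_{\mathcal Q,Y}$ close at $F_0$
for $Y$ in a nonempty open set. Let $G$ satisfy $\rank M_{C_G}=q_*$. Put $H=H_G$,
and let $Z(\tau)$ be the upper right block of $e^{\tau H}C_Ge^{\tau H}$. Then
\begin{equation}\label{eq:eta}
 \eta:=\int_{-1}^1\sinh(\tau\ad H)\,H_{\mathcal QZ(\tau)}\,d\tau
 \ \in\ \mathfrak v(C_G).
\end{equation}
If $\mathcal Q=I$, then $\eta=[\psi(H),\widehat C_G]$, where
$\psi(x)=\int_{-1}^1\sinh^2(\tau x)\,d\tau=\frac23x^2+O(x^4)$.
\end{lemma}
\seeproof{pf:variation}

\begin{lemma}[Commuting blocks]\label{lem:commute}
If squared errors close at $F_0$ for a nonempty open set of targets, then
$[A_0,Z_0Z_0^\top]=0$ and $[B_0,Z_0^\top Z_0]=0$.
\end{lemma}
\seeproof{pf:commute}

\subsection{Invertible and singular initial mobility}
Say that a Gram matrix $C$ is \emph{normal} if $\rho=\rank Z\ge1$ and, in
singular-vector bases of $Z$ with positive singular values $z_1,\dots,z_\rho$,
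\begin{equation}\label{eq:normal}
 A=\diag(a_1,\dots,a_\rho,a'I_{n-\rho}),\qquad
 B=\diag(b_1,\dots,b_\rho,b'I_{m-\rho}),
\end{equation}
subject to two conditions. The numbers $c=a_i-b_i$ and $\delta=a_ib_i-z_i^2$ must
not depend on $i$. The numbers $a'$ and $-b'$, when present, must be roots of
$x^2-cx-\delta$.

\begin{lemma}[Invertible mobility]\label{lem:regular}
Suppose $M_0$ is invertible and squared errors close at $F_0$ for a nonempty open
set of targets. Then either $C_0$ is normal, or $Z_0=0$ and $A_0,B_0$ are scalar
matrices. Any initialization with one of these two forms has type 1 or 2.
\end{lemma}
\seeproof{pf:regular}

\begin{lemma}[Direct summands]\label{lem:summand}
Let $\R^n=E'\oplus E''$ and $\R^m=W'\oplus W''$ be orthogonal splittings with
$E',W'\ne0$. Suppose $C_0$ preserves $E'\oplus W'$, and let $F_0'$ be the
component of $F_0$ in that subspace. Then each of $\Osq$ and $\Oq$ passes from
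$F_0$ to $F_0'$.
\end{lemma}
\seeproof{pf:summand}

\begin{lemma}[Arbitrary mobility]\label{lem:necessity}
If $\Osq$ holds, then $F_0$ has type 1, 2, or 3.
\end{lemma}
\seeproof{pf:necessity}

\subsection{The positive cases and the exceptional family}
Exchanging the factors reverses the sign of $c$, so it suffices to treat $c\ge0$.
Write $\Pi_E$ for the orthogonal projector onto $E$.

\begin{lemma}[Mobility under the quadratic relation]\label{lem:formula}
If $C\succeq0$ satisfies \eqref{eq:R} with $c\ge0$, and $\sigma^2=\delta+c^2/4$,
then
\begin{equation}\label{eq:K}
 M_C[G]=\sqrt{\sigma^2I+ZZ^\top}\,G+G\sqrt{\sigma^2I+Z^\top Z}-c\,\Pi_{\ker A}\,G .
\end{equation}
Along trajectories near $F_0$, one has $\ker A=0$ in type 1 and
$\ker A=\ker Z^\top$ in type 2. Hence both types satisfy $\Oall$.
\end{lemma}
\seeproof{pf:formula}

\begin{proposition}[One zero factor]\label{prop:zero}
Let $V_0=0$ and $A_0=c\Pi$ be of type 3. Along squared-error trajectories near
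$F_0$,
\begin{equation}\label{eq:kernel}
 \ker A=\ker Z^\top\cap\bigl(\im\Pi\cap\ker Z^\top\bigr)^\perp ,
\end{equation}
so $\Osq$ holds. If $s=1$, then $\Oall$ holds. If $s\ge2$, then $\Oq$ fails.
\end{proposition}
\seeproof{pf:zero}

\subsection{The invariant level in the original width}
\begin{lemma}[Existence of the metric]\label{lem:metric}
Type 1 satisfies $\Imet$, and type 3 does not. Type 2 satisfies $\Imet$ exactly
when $s=r$, or when $c=0$ and $s=\min(n,m)$.
\end{lemma}
\seeproof{pf:metric}

\noindent\textit{Proof of Theorem~\ref{thm:class}.} See Appendix~\ref{pf:class}.\par

\begin{corollary}[Random initialization]\label{cor:generic}
Let $F_0$ have an absolutely continuous law. If $r=1$ or $n=m=1$, then $\Imet$
holds almost surely. In all other cases even $\Osq$ fails almost surely.
\end{corollary}
\seeproof{pf:generic}

\section{From autonomous tests to a local metric in every represented rank}
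We return to a general smooth $\phi$.

\begin{theorem}[Smooth representations of constant rank]\label{thm:bridge}
Suppose $D\phi$ has constant rank near $\theta_0$. Then $\Oall$ is equivalent to
$\Tdep$. If the Lie rank is also constant near $\theta_0$, both are equivalent to
$\Imet$, and the conservation laws and $\overline K$ can be taken smooth.
\end{theorem}

\subsection{Embedded arcs and their lifts}
Let the rank be $q\ge1$. Choose $q$ components of $\phi-\phi(\theta_0)$ with
independent gradients, and call the resulting map $\pi$. By the constant-rank
theorem, $\phi=\Gamma\circ\pi$ near $\theta_0$ for a smooth $\Gamma$. There the
columns $X_1,\dots,X_q$ of $D\pi^\top(D\pi\,D\pi^\top)^{-1}$ form a frame of
$\im D\phi^\top$. Let $\mathcal B(\rho)$ be the open ball of radius $\rho$ about
$\theta_0$, and fix $\rho_0$ so that these statements hold near the closure of
$\mathcal B(\rho_0)$.

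Multiply the $X_j$ by a cutoff equal to one on $\mathcal B(\rho_0)$. They become
compactly supported fields, with complete flows $\Phi_j^t$ and a bound
$|X_j|\le\kappa$. The \emph{lift} of a smooth path $w:[0,1]\to\R^q$ with $w(0)=0$
is the solution of
\[
 \dot\theta=\sum_j\dot w_jX_j(\theta),\qquad\theta(0)=\theta_0 .
\]
It satisfies $\pi\circ\theta=w$ while it stays in $\mathcal B(\rho_0)$. Call $w$
an \emph{arc} if it is injective and $\dot w$ never vanishes. Let
$\mathcal A(\rho)$ be the set of endpoints of those lifts of arcs that stay in
$\mathcal B(\rho)$.

\begin{lemma}[Arcs are trajectories; cf.\ {\cite[Lemma~2.3]{tao}}]\label{lem:arc}
A lift of an arc that stays in $\mathcal B(\rho_0)$ solves \eqref{eq:flow} for
some smooth loss.
\end{lemma}
\seeproof{pf:arc}

\subsection{Shears and the invariant submanifold}
In the plane a path with a transverse self-crossing cannot be uniformly
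approximated by arcs, which is the difficulty at $q=2$. However, only the
endpoint of the lift has to be approximated. We move the end of an arc by a
diffeomorphism of the base. Earlier parts of the arc may be dragged along, but
they go out and return along nearly the same track, so their effect on the lift
nearly cancels.

\begin{lemma}[Shearing an arc]\label{lem:shear}
Let $q\ge2$. For all $\rho>0$, $\ell\in\R$, and $j$,
\[
 \Phi_j^\ell\bigl(\overline{\mathcal A(\rho)}\bigr)
 \subset\overline{\mathcal A(\rho+\kappa|\ell|)} .
\]
Consequently $\overline{\mathcal A(\rho)}$ contains every point
$\Phi_{j_k}^{\ell_k}\cdots\Phi_{j_1}^{\ell_1}(\theta_0)$ with
$\kappa\sum_i|\ell_i|<\rho$.
\end{lemma}
\seeproof{pf:shear}

We call such a composition of flows a \emph{word} of length $\sum_i|\ell_i|$.

\begin{lemma}[Short words fill an invariant submanifold]\label{lem:orbit}
For every $\varepsilon_0>0$ there is an embedded submanifold $L\ni\theta_0$ such
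that all $X_j$ are tangent to $L$, and every point of $L$ is reached from
$\theta_0$ by a word of length less than $\varepsilon_0$.
\end{lemma}
\seeproof{pf:orbit}

\noindent\textit{Proof of Theorem~\ref{thm:bridge}.} See Appendix~\ref{pf:bridge}.\par

\begin{corollary}[Both rank hypotheses are needed]\label{cor:sharp}
There is a polynomial representation and an initialization with locally constant
Lie rank at which $\Oall$ holds and $\Imet$ fails. There is another such example
with locally constant rank of $D\phi$.
\end{corollary}
\seeproof{pf:sharp}

\section{Related Work}\label{sec:related}
\paragraph{Intrinsic dynamics and test families.}
Properties $\Oall$ and $\Imet$ are due to Marcotte, Peyr\'e, and
Gribonval~\cite{intrinsic}. They prove closure under relaxed balance. For
full-rank factors of width at most $\max(n,m)$ they prove a converse that tests
piecewise smooth losses. The Lie-algebraic treatment of conservation laws is
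from~\cite{conservation}.

The closest results are Theorems~3.1 and~4.2 of Tao~\cite{tao}, which are
contained in Theorems~\ref{thm:class} and~\ref{thm:bridge}. The smooth case
settled here is posed in Remark~4.11 of that paper. Its Theorem~6.3 exhibits
failure of quadratic closure in one family of examples on $\R^3$, by a short-time
rescaling related to ours, but gives no classification for quadratic tests. We
borrow three further ideas from~\cite{tao}: comparing ranks along fibers without
differentiating $K$, making $K$ smooth through an endpoint section, and the
signature argument for type 1 in Lemma~\ref{lem:metric}.

\paragraph{Known positive flows.}
The balanced product flow appears in Arora, Cohen, and Hazan~\cite{arora} and is
studied on fixed-rank manifolds by Bah et al.~\cite{bah}. Its scalar-imbalanced
form appears in \cite{domine,intrinsic}. The two-eigenvalue family is treated by
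Zhang and Peyr\'e~\cite{zhang} and by Tao~\cite{tao}. We do not claim the
square-root formula as new. The linearization in Proposition~\ref{prop:zero} is
the Riccati method of Fukumizu~\cite{fukumizu}, extended to scalar imbalance in
\cite{tarmoun,domine}. Starting with one zero factor is the convention of
low-rank adaptation~\cite{lora}. Type 3 is the case in which the other factor has
equal nonzero singular values and deficient row rank.

\paragraph{Geometric ingredients.}
Lemma~\ref{lem:orbit} is a local form of the maximal-rank argument behind
Sussmann's orbit theorem~\cite{sussmann}. Removing a crossing by pushing it off
the end of an arc is the classical finger move of geometric topology. It is also
classical that retracing does not change holonomy; see~\cite{tlas}.
Lemma~\ref{lem:shear} combines these two ideas in a form that keeps the whole
lift in a prescribed ball, as the local definition of closure requires.

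\section{Discussion and Limitations}
For two factors, restricting to squared error yields no new closed dynamics
outside type 3. The obstruction is already present in matrix factorization, or
equivalently in linear regression with whitened inputs. In type 3 the squared
error leaves some hidden directions frozen, and these can be identified from the
product. An anisotropic Hessian destroys this structure when $s\ge2$.

All statements concern exact equality of the whole mobility in continuous time.
Theorem~\ref{thm:class}(iv) assumes invertible initial mobility; at singular
initializations our necessity proof uses special targets. We do not classify
quadratic closure for general representations, and we do not treat deeper
networks or approximate closure.

\appendix
\section{Proofs of the two-factor classification}
We use the following facts throughout. Since $H_GJ+JH_G=0$, every trajectory has
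the form $F(t)=\Theta(t)F_0$ with $\Theta^\top J\Theta=\Theta J\Theta^\top=J$.
Hence $S$, $\ker F$, $\tr(JC)$, and the relation \eqref{eq:R} are preserved.
Orthogonal changes of basis in $\R^n,\R^m,\R^r$ and exchange of the factors
preserve all the closure properties.

The map $C\mapsto M_C$ is linear on symmetric matrices. If $M_C=0$, then $A=tI$
and $B=-tI$ for a scalar $t$, and $\tr(JC)=(n+m)t$. Therefore
\begin{equation}\label{eq:determine}
 \text{a symmetric matrix $C$ is determined by $Z$, $M_C$, and $\tr(JC)$.}
\end{equation}
We write $u\wedge w=uw^\top-wu^\top$.

\subsection{Proof of Lemma~\ref{lem:variation}}\label{pf:variation}
\begin{proof}
\emph{A global rank bound.} Let $C(Y,t)$ and $Z(Y,t)$ be the values at time $t$
for the loss $f_{\mathcal Q,Y}$. The loss is nonnegative, so
$\int_0^t\|\dot F\|^2\le f_{\mathcal Q,Y}(Z_0)$ and solutions exist for all
$t\ge0$. The vector field is polynomial. Thus $C$ is real analytic on the
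connected set $\R^{n\times m}\times(0,\infty)$.

There is a nonempty open set of pairs $(Y,t)$ for which $Y$ is a tested target
and the trajectory up to time $t$ stays in $\mathcal U$. Shrink it so that $DZ$
has constant rank on it. By closure and \eqref{eq:determine}, $C$ is constant on
the fibers of $Z$ in this set. Hence $\rank DC=\rank DZ$ there. The map $Z$ is
the composition of $\phi$ with the endpoint $F(Y,t)$, which has rank $s$, so
$\rank DZ\le q_*$. By analyticity, all minors of $DC$ of size $q_*+1$ vanish
identically.

\emph{Rescaling.} For $\varepsilon>0$ put $Y=\mathcal Q^{-1}G/\varepsilon$ and
$t=2\varepsilon$. This is a diffeomorphic change of variables. In the new
variables the endpoint Gram matrix $\Psi(G,\varepsilon)$ is obtained by solving
\[
 \frac{dF}{d\tau}=H_{G-\varepsilon\mathcal QZ}\,F,\qquad F(-1)=F_0,
\]
up to $\tau=1$. This problem extends smoothly across $\varepsilon=0$, where its
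solution is $e^{(1+\tau)H}F_0$. By continuity, $\rank D\Psi(G,0)\le q_*$.

\emph{The derivatives.} Perturb the constant control $G$ by $\gamma(\tau)$. By
variation of constants, the first variation of the endpoint Gram matrix is
\[
 e^H\bigl(TC_G+C_GT^\top\bigr)e^H,\qquad
 T=\int_{-1}^1e^{-\tau\ad H}H_{\gamma(\tau)}\,d\tau .
\]
The operator $\ad H$ is self-adjoint. It maps the space $\mathfrak p=\{H_X\}$ into
the space of block-diagonal skew matrices, and that space into $\mathfrak p$.
For constant $\gamma$ we get
$T=\bigl(\int_{-1}^1\cosh(\tau\ad H)\,d\tau\bigr)H_\gamma$, and this operator is
positive definite on $\mathfrak p$. So the $G$-derivatives of $\Psi$ span
\[
 e^H\{H_XC_G+C_GH_X:X\in\R^{n\times m}\}\,e^H .
\]
The upper right block of $H_XC_G+C_GH_X$ is $M_{C_G}[X]$. This space therefore has
dimension at least $q_*$, and it must contain $\partial_\varepsilon\Psi(G,0)$.
That derivative corresponds to $\gamma=-\mathcal QZ(\tau)$, for which
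$T\in\eta+\mathfrak p$. This proves \eqref{eq:eta}.

\emph{The isotropic case.} Since $JHJ=-H$,
\[
 2H_{Z(\tau)}=e^{\tau H}C_Ge^{\tau H}-e^{-\tau H}JC_GJe^{-\tau H}.
\]
Take an orthonormal eigenbasis of $H$, with eigenvalues $\mu_a$. Because
$C_G+JC_GJ=2\widehat C_G$, the part of $(H_{Z(\tau)})_{ab}$ that is odd in $\tau$
is $\sinh(\tau(\mu_a+\mu_b))(\widehat C_G)_{ab}$. Only this part contributes to
the integral. Using $\sinh(x-y)\sinh(x+y)=\sinh^2x-\sinh^2y$, we find
\[
 \eta_{ab}=(\widehat C_G)_{ab}\int_{-1}^1
 \sinh(\tau(\mu_a-\mu_b))\sinh(\tau(\mu_a+\mu_b))\,d\tau
 =\bigl(\psi(\mu_a)-\psi(\mu_b)\bigr)(\widehat C_G)_{ab}.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:commute}}\label{pf:commute}
\begin{proof}
We first show that $\rank M_{C_G}=q_*$ for a dense set of small $G$. Write
$e^{H_G}=\cosh(H_G)(I+\tanh H_G)$. The first factor is block diagonal and
invertible. Also $\tanh H_G=H_T$, where $G\mapsto T$ is a local diffeomorphism at
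zero. So the blocks of $e^{H_G}F_0$ have the ranks of $U_0+TV_0$ and
$V_0+T^\top U_0$.

Some $T$ gives $\rank(U_0+TV_0)=\min(n,s)$: keep a maximal independent set of rows
of $U_0$, and add to the other rows suitable rows of $V_0$. The same holds for the
second block. Each condition is the nonvanishing of a polynomial in $T$, so both
hold on a dense open set. Now apply \eqref{eq:rank}.

For $(P,Q)\in\mathfrak v(C)$, the first two equations of \eqref{eq:v} give
\begin{equation}\label{eq:trace}
 \tr([P,A]ZZ^\top)=2\tr(XZ^\top ZZ^\top)=\tr([Q,B]Z^\top Z).
\end{equation}
Fix unit vectors $u\in\R^n$ and $v\in\R^m$. Choose $G_k$ in the dense set and
$t_k\downarrow0$ with $G_k/t_k\to uv^\top$. The elements
$\eta_k\in\mathfrak v(C_{G_k})$ from Lemma~\ref{lem:variation} satisfy
\[
 \tfrac32t_k^{-2}\eta_k\longrightarrow\bigl([uu^\top,A_0],[vv^\top,B_0]\bigr).
\]
Passing to the limit in \eqref{eq:trace} yields
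\[
 u^\top[A_0,[A_0,Z_0Z_0^\top]]\,u=v^\top[B_0,[B_0,Z_0^\top Z_0]]\,v .
\]
The vectors $u,v$ vary independently, so both symmetric double commutators are
scalar. They are traceless, hence zero. Since $\ad A_0$ and $\ad B_0$ are
self-adjoint, the single commutators vanish too.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:regular}}\label{pf:regular}
\begin{proof}
Drop the subscript $0$, and put $\mathfrak v=\mathfrak v(C_0)$.

\emph{Two families in $\mathfrak v$.} Take $G=t\,uv^\top$ with unit vectors $u,v$
and small $t>0$. Then $M_{C_G}$ is invertible and
$\psi(H_G)=\psi(t)\diag(uu^\top,vv^\top)$. Lemma~\ref{lem:variation} gives
\[
 (u\wedge A_Gu,\ v\wedge B_Gv)\in\mathfrak v(C_G),
\]
where $A_G,B_G$ are the diagonal blocks of $C_G$. Membership passes to the limit
$t\to0$, because the third equation of \eqref{eq:v} determines $X$ continuously.
Thus
\begin{equation}\label{eq:first}
 (u\wedge Au,\ v\wedge Bv)\in\mathfrak v\qquad\text{for all unit }u,v.
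\end{equation}
Next, $A_G=A+t\bigl(u(Zv)^\top+(Zv)u^\top\bigr)+O(t^2)$, and similarly for $B_G$.
If $u$ and $v$ are eigenvectors of $A$ and $B$, we can divide by $t$ before
taking the limit. This gives
\begin{equation}\label{eq:second}
 (u\wedge Zv,\ v\wedge Z^\top u)\in\mathfrak v\qquad
 \text{for eigenvectors $u$ of $A$ and $v$ of $B$.}
\end{equation}

\emph{Diagonal form.} Let $x$ be any unit eigenvector of $ZZ^\top$. Use
\eqref{eq:first} with $u=x$ and with $v$ an eigenvector of $B$. Then
$P=x\wedge Ax$ and $Q=0$, and the first equation of \eqref{eq:v} gives
\[
 2\bigl(|Ax|^2-(x^\top Ax)^2\bigr)=x^\top[P,A]x=2x^\top XZ^\top x .
\]
The right side is zero if $Z^\top x=0$. Otherwise write $Z^\top x=zy$ and
$Zy=zx$. The right side then equals
$y^\top(X^\top Z+Z^\top X)y=y^\top[Q,B]y=0$. So $x$ is an eigenvector of $A$.

It follows that $A$ is scalar on each eigenspace of $ZZ^\top$, including the
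kernel. Likewise $B$ is scalar on each eigenspace of $Z^\top Z$. If $Z=0$, both
are scalar. Otherwise they have the form \eqref{eq:normal} in singular-vector
bases $(e_i)$, $(f_j)$. Put $c_i=a_i-b_i$ and $\delta_i=a_ib_i-z_i^2\ge0$, and note
that $a_i,b_i>0$ for $i\le\rho$.

\emph{Two positive singular values.} Let $i,k\le\rho$. If $z_i=z_k$, then
$a_i=a_k$ and $b_i=b_k$. Otherwise put $R=e_i\wedge e_k$ and $R'=f_i\wedge f_k$.
Applying \eqref{eq:second} to $(e_i,f_k)$ and $(e_k,f_i)$ shows that
$(z_kR,-z_iR')$ and $(-z_iR,z_kR')$ lie in $\mathfrak v$. Hence
$(R,0)\in\mathfrak v$. The third equation of \eqref{eq:v} gives
\[
 X_{ik}=\frac{z_k}{a_i+b_k},\qquad X_{ki}=-\frac{z_i}{a_k+b_i}.
\]
The $(i,k)$ entry of the second equation is $z_iX_{ik}+z_kX_{ki}=0$. So
$a_i+b_k=a_k+b_i$, that is, $c_i=c_k$. The $(i,k)$ entry of the first equation is
now
\[
 (a_k-a_i)(a_i+b_k)=z_k^2-z_i^2 .
\]
Since $c_i=c_k$, its left side is $a_kb_k-a_ib_i$. Thus $\delta_i=\delta_k$. Call
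the common values $c$ and $\delta$.

\emph{Kernel directions.} Let $i\le\rho<k\le n$. Applying \eqref{eq:second} to
$(e_k,f_i)$ gives $(e_i\wedge e_k,0)\in\mathfrak v$. The third equation gives
$X_{ki}=-z_i/(a'+b_i)$, and the first gives $a'-a_i=z_iX_{ki}$. Together they say
that $a'^2-ca'-\delta=0$. Exchanging the factors gives $b'^2+cb'-\delta=0$. So
$C_0$ is normal.

\emph{The type.} If $Z=0$, $A=aI$, and $B=bI$, then \eqref{eq:R} holds with
$c=a-b$ and $\delta=ab$. This is type 1 unless $F_0=0$, which is type 2.

If $C_0$ is normal, then $x^2-cx-\delta$ annihilates every block of $C_0J$, which
is \eqref{eq:R}. For $\delta>0$ this is type 1. For $\delta=0$ we may assume
$c\ge0$. Then each $2\times2$ block has rank one, $b'=0$ if present, and
$a'\in\{0,c\}$ if present. If $a'=c>0$, then $s=n$, which is type 1. Otherwise
$\rank U_0=\rank V_0=\rho$, which is type 1 or 2.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:summand}}\label{pf:summand}
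\begin{proof}
Let $F_0''$ be the remaining component, with product $Z_0''$. The rows of $F_0'$
are orthogonal to those of $F_0''$. Given a test $(\mathcal Q',Y')$ for the
smaller problem, extend $\mathcal Q'$ by the identity on all other matrix
entries, and take $Y=Y'\oplus Z_0''$.

The smaller flow $F'(t)$ keeps its row space, so its rows stay orthogonal to
those of $F_0''$. The pair $(F'(t),F_0'')$ therefore has product
$Z'(t)\oplus Z_0''$ and solves the full flow. Its mobility, compressed to the
matrices from $W'$ to $E'$, is the mobility of $F'(t)$. So the compression of
$K(Z'\oplus Z_0'')$ gives closure on the neighborhood
$\{F':(F',F_0'')\in\mathcal U\}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:necessity}}\label{pf:necessity}
\begin{proof}
Suppose $Z_0\ne0$. By Lemma~\ref{lem:commute}, $A_0$ preserves $\im Z_0$ and $B_0$
preserves $\im Z_0^\top$. Both restrictions are positive definite, since
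$\ker A_0\subset\ker Z_0^\top$ and $\ker B_0\subset\ker Z_0$. Thus $C_0$ preserves
\[
 \R^n\oplus\im Z_0^\top\qquad\text{and}\qquad\im Z_0\oplus\R^m ,
\]
and each of these summands has invertible mobility. By Lemmas~\ref{lem:summand}
and~\ref{lem:regular}, both are normal. They share the restriction of $C_0$ to
$\im Z_0\oplus\im Z_0^\top$, so they have the same $c$ and $\delta$. Hence $C_0$
is normal, and $F_0$ has type 1 or 2.

Suppose $Z_0=0$. If $B_0\ne0$, the summand $\R^n\oplus\im B_0$ has invertible
mobility. The same two lemmas show that $A_0$ is scalar and that $B_0$ is scalar
on its image. The symmetric statement holds if $A_0\ne0$. So if both are nonzero,
both are scalar, which is type 1. If exactly one is nonzero, it is a multiple of
a projector, which is type 1 or 3. Finally $F_0=0$ has type 2.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:formula}}\label{pf:formula}
\begin{proof}
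The diagonal blocks of \eqref{eq:R} are
\begin{equation}\label{eq:blocks}
 A^2-cA=\delta I+ZZ^\top,\qquad B^2+cB=\delta I+Z^\top Z .
\end{equation}
As $B+\frac c2I\succeq0$, the second gives
$B=-\frac c2I+\sqrt{\sigma^2I+Z^\top Z}$. By the first, every positive eigenvalue
of $A$ is at least $c$. So $A=\frac c2I+\sqrt{\sigma^2I+ZZ^\top}$ on $\im A$. If
$\ker A\ne0$, then $\delta=0$, and this last expression equals $cI$ on $\ker A$.
Adding the two blocks proves \eqref{eq:K}.

If $\delta>0$, then $\ker A=0$. If $\delta=0$, $c>0$, and $s=n$, then
$U_0^\top U_0\succeq cI$ on $(\ker F_0)^\perp$, so $U_0$ has rank $n$ and
$\ker A=0$ near $F_0$. In type 2, both factors are injective on
$(\ker F_0)^\perp$, so $\rank Z_0=s$. Along trajectories near $F_0$ we have
$s\le\rank Z\le\rank U\le\rank F=s$, and hence $\ker A=\ker Z^\top$. In each case
\eqref{eq:K} depends only on $Z$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:zero}}\label{pf:zero}
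\begin{proof}
Rotate the hidden coordinates so that $r-s$ columns of $F_0$ vanish. They remain
zero, so we may assume $r=s$. Then $U^\top U=cI+V^\top V$ along every trajectory.

\emph{Squared error.} By \eqref{eq:blocks}, $\ker Z^\top$ is the orthogonal sum of
$\ker A$ and $E=\ker(A-cI)$. The identity $AUw=U(cI+V^\top V)w$ shows that
$E=U(\ker V)$. To prove \eqref{eq:kernel} it suffices to show that
$E=\im\Pi\cap\ker Z^\top$. This is clear at $t=0$.

For the target $Y$ the flow is
\[
 \dot F=\Lambda F-F\,V^\top V,\qquad
 \Lambda=\begin{bmatrix}0&Y\\Y^\top&-cI\end{bmatrix}.
\]
Hence $F(t)=e^{t\Lambda}F_0R(t)$ with $R(t)$ invertible. The square of
$\Lambda+\frac c2I$ is block diagonal. It follows that the lower left block of
$e^{t\Lambda}$ is
\[
 e^{-ct/2}\,\Delta^{-1}\sinh(t\Delta)\,Y^\top,\qquad
 \Delta=\sqrt{\tfrac{c^2}4I+Y^\top Y}.
\]
For $t>0$ this gives $R(t)\ker V(t)=\ker(Y^\top U_0)$. For $w\in\ker(Y^\top U_0)$
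we have $\Lambda F_0w=0$, so $e^{t\Lambda}F_0w=F_0w$. Therefore
\[
 E=U_0\bigl(\ker(Y^\top U_0)\bigr)\subset\im\Pi .
\]
Near $F_0$ the matrix $U^\top U_0$ is invertible, so $\im\Pi\cap\ker A=0$. Since
$\ker Z^\top=\ker A\oplus E$, we obtain $\im\Pi\cap\ker Z^\top=E$. Equations
\eqref{eq:K} and \eqref{eq:kernel} now give $\Osq$.

\emph{Rank one.} Let $s=1$ and let $f$ be any loss. If $Z\ne0$, then
$\ker A=\ker Z^\top$, and \eqref{eq:K} defines $K(Z)$. Put $K(0)=M_0$. A
nonstationary trajectory has $f(Z(t))<f(0)$ for all $t>0$, so it never returns to
$Z=0$. Thus $\Oall$ holds.

\emph{Rank at least two.} By Lemma~\ref{lem:summand}, it suffices to disprove
$\Oq$ for $n=3$, $m=1$, and $\Pi=\diag(1,1,0)$. Take
\[
 \mathcal Q=\diag(1,2,1),\qquad G=u=(1,1,1)^\top/\sqrt3,\qquad H=H_u .
\]
With $L_\vartheta=I+(\cosh\vartheta-1)uu^\top$, the blocks of $e^{\vartheta H}F_0$
are $L_\vartheta U_0$ and $(\sinh\vartheta)\,u^\top U_0$. The latter is nonzero at
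$\vartheta=1$, so $M_{C_G}$ is invertible and Lemma~\ref{lem:variation} applies.
In its notation,
\[
 Z(\tau)=c\sinh(1+\tau)\Bigl(\Pi u+\tfrac23\bigl(\cosh(1+\tau)-1\bigr)u\Bigr).
\]
For $w\in\R^3$ one has $(\ad H)H_w=(u\wedge w,0)$ and
$(\ad H)^2H_w=H_{w-(u^\top w)u}$. So
$\sinh(\tau\ad H)H_w=(\sinh\tau)(u\wedge w,0)$, and \eqref{eq:eta} becomes
$(P,0)\in\mathfrak v(C_G)$ with
\[
 P=u\wedge\mathcal Q\bar w,\qquad
 \bar w=\int_{-1}^1\sinh\tau\,Z(\tau)\,d\tau=\alpha\Pi u+\beta u .
\]
Here $\alpha,\beta>0$, because both coefficients in $Z(\tau)$ are strictly
increasing.

At $C_G$ we have $A=cL_1\Pi L_1$. Put $x=(1,-1,0)^\top$ and $y=L_1^{-1}e_3$. Then
\[
 Ax=cx,\qquad Ay=0,\qquad Z^\top x=Z^\top y=0,\qquad u^\top x=0,\qquad u^\top y\ne0 .
\]
The first equation of \eqref{eq:v} requires $x^\top[P,A]y=0$. But
\[
 x^\top[P,A]y=c\,(x^\top\mathcal Q\bar w)(u^\top y)
 =-\frac{c(\alpha+\beta)}{\sqrt3}\,u^\top y\ne0 .\qedhere
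\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:metric}}\label{pf:metric}
\begin{proof}
Assume $c\ge0$.

\emph{Sufficiency.} We use the conservation laws $S$. We first check \eqref{eq:R}
at every $F$ near $F_0$ with $S=S_0$.

Let $\delta>0$, and put $p(x)=x^2-cx-\delta$. Then $C_0$ is invertible, so every
$F$ near $F_0$ is onto. The identity
\[
 (CJC-cC-\delta J)JF=F\,p(S)
\]
shows that \eqref{eq:R} is equivalent to $Fp(S)=0$. As $F^\top J$ is injective,
this is equivalent to $Sp(S)=0$, which depends only on $S$.

Let $\delta=0$. Then $S_0=c\,\Pi_{(\ker F_0)^\perp}$, and on the level
$CJC=FS_0F^\top$. So \eqref{eq:R} holds if $c=0$ or if $F$ vanishes on $\ker F_0$.
The latter is trivial for $s=r$. For $c>0$ and $s=n$, the space
$F((\ker F_0)^\perp)$ is $J$-positive of dimension $n$, so its $J$-orthogonal
complement is negative definite. The vectors of $F(\ker F_0)$ lie in that
complement and are $J$-null, so they vanish.

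In type 1, formula \eqref{eq:K} with $\ker A=0$ and $\sigma>0$ is globally smooth.
In the two stated cases of type 2, $Z$ has rank exactly $s$ on the level near
$F_0$. There the last term of \eqref{eq:K} equals $-c\,\Pi_{\ker Z^\top}G$. The
resulting formula is smooth on the manifold of rank-$s$ matrices. Extend it from
a neighborhood of $Z_0$ in that manifold, using a chart and a cutoff. This proves
$\Imet$.

\emph{Necessity.} Suppose $\Imet$ holds with laws $h$. The matrices $T$ with
$Dh(F)[TF]=0$ for all $F$ near $F_0$ form a Lie algebra. Indeed, if two smooth
fields annihilate a $C^1$ function, their bracket annihilates it in the sense of
distributions, and hence pointwise. This algebra contains every $H_G$. For unit
$v$ we have $[H_{uv^\top},H_{wv^\top}]=(u\wedge w,0)$, and similarly for the other
block. So it contains
\[
 \mathfrak o(n,m)=\{T:T^\top J+JT=0\}.
\]

In type 3, a small rotation $T=(P,0)$ that moves $\im\Pi$ keeps $h$, $Z=0$, and
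$B=0$ fixed, while it changes $A$. This contradicts $\Imet$.

Consider type 2 with $s<r$, and take a unit vector $e\in\ker F_0$. Suppose that
$\xi=(u,v)\in\R^{n+m}$ and $T\in\mathfrak o(n,m)$ satisfy $TF_0=0$ and $T\xi=\xi$.
The half-line $F_0+\sqrt t\,\xi e^\top$, $t>0$, is an orbit of $T$ that tends to
$F_0$. Its initial part therefore lies in $\{h=h(F_0)\}$. Its Gram matrix is
$C_0+t\xi\xi^\top$, so
\begin{equation}\label{eq:DK}
 D\overline K(Z_0)[uv^\top]=M_{\xi\xi^\top}.
\end{equation}
If $s<\min(n,m)$, choose unit vectors $u\in\ker U_0^\top$ and $v\in\ker V_0^\top$.
Use $\xi=(u,\pm v)$ and $T=\pm H_{uv^\top}$. The two left sides of \eqref{eq:DK}
are opposite, while the two right sides are equal and nonzero. This is a
contradiction.

It remains to exclude $s=\min(n,m)$ with $c>0$. Since $F_0$ is not of type 1, we
have $s=m<n$. The space $\im F_0$ is $J$-positive, and its $J$-orthogonal
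complement has signature $(n-m,m)$. Choose $\xi,\xi'$ in the complement with
$\xi^\top J\xi=0$ and $\xi'^\top J\xi=1$. Then $T=(\xi\wedge\xi')J$ has the required
properties, so \eqref{eq:DK} holds.

Here $M_0$ is invertible. Choose $G$ with $M_0[G]=uv^\top$, and put
$C'=H_GC_0+C_0H_G$. Differentiating along $e^{tH_G}F_0$ gives
$D\overline K(Z_0)[uv^\top]=M_{C'}$. Thus $C'$ and $\xi\xi^\top$ have the same upper
right block and the same mobility, and $\tr(JC')=\tr(J\xi\xi^\top)=0$. By
\eqref{eq:determine} they are equal. But $y^\top C'y=0$ for $y\in\ker C_0$, so
$\xi\in(\ker C_0)^\perp=\im F_0$. A $J$-positive space contains no nonzero null
vector, and this is the final contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:class}}\label{pf:class}
\begin{proof}
Lemma~\ref{lem:necessity} gives necessity in (i). Lemma~\ref{lem:formula} and
Proposition~\ref{prop:zero} give sufficiency, and they also give (ii), because
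$\Oall\Rightarrow\Oq\Rightarrow\Osq$. Part (iii) follows from (i) and
Lemma~\ref{lem:metric}. Under the hypotheses of (iv), Lemma~\ref{lem:regular} gives
type 1 or 2, and Lemma~\ref{lem:formula} gives $\Oall$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:generic}}\label{pf:generic}
\begin{proof}
If $r=1$, then $S_0$ is a scalar and both factors are almost surely nonzero. So
$F_0$ has type 1, or type 2 with $s=r$. If $n=m=1$ and $r\ge2$, the
Cayley--Hamilton theorem gives \eqref{eq:R} with $\delta=\det C_0$, which is almost
surely positive.

Otherwise $r\ge2$ and $n+m\ge3$. Relation \eqref{eq:R} makes $I$, $CJ$, and
$(CJ)^2$ linearly dependent, which is a polynomial condition on $F$. It fails at
$C=\diag(1,4,0,\dots,0)$, where $CJ$ has three distinct eigenvalues. It therefore
holds only on a null set.
\end{proof}

\section{Proofs for general smooth representations}

\subsection{Proof of Lemma~\ref{lem:arc}}\label{pf:arc}
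\begin{proof}
The lift satisfies $\dot\theta=-D\pi^\top g(t)$ with
$g=-(D\pi\,D\pi^\top)^{-1}\dot w$. Extend $w$ slightly as an embedded arc, and
extend $g$ smoothly. Points in a thin tube have a unique form $w(t)+\nu$ with
$\nu\perp\dot w(t)$. Define
\[
 \tilde f(w(t)+\nu)=\int_0^t\langle g,\dot w\rangle+\langle g(t),\nu\rangle .
\]
Its tangential and normal derivatives show that $\nabla\tilde f(w(t))=g(t)$.
Multiply by a cutoff equal to one near $w([0,1])$. Since $\pi$ is an affine
function of $\phi$, the function $\tilde f\circ\pi$ has the form $f\circ\phi$ for a
smooth global loss $f$. The lift solves its gradient flow.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:shear}}\label{pf:shear}
\begin{proof}
Let $w$ be an arc whose lift $\theta$ stays in $\mathcal B(\rho)$. By continuity of
$\Phi_j^\ell$, it suffices to show that
$\Phi_j^\ell(\theta(1))\in\overline{\mathcal A(\rho+\kappa|\ell|)}$. Put $b=w(1)$,
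and fix an index $k\ne j$.

We may assume that $b_k\ne0$ and that $\{t:w_k(t)=b_k\}$ has measure zero. Indeed,
$b\ne0$ and $w(t)\ne b$ for $t<1$. By Fubini's theorem, almost every rotation of
$w$ about the origin has both properties. The lifts of the rotated arcs converge
uniformly to $\theta$ as the rotation tends to the identity.

Choose a smooth $\chi:\R\to[0,1]$ supported in $[-1,1]$ with $\chi(0)=1$. For
$0<\varepsilon<|b_k|$, the shear
\[
 x\longmapsto x+\ell\,\chi\Bigl(\frac{x_k-b_k}{\varepsilon}\Bigr)e_j
\]
is a diffeomorphism of $\R^q$ fixing the origin. It therefore maps $w$ to an arc
$\tilde w=w+a\,e_j$, where
\[
 a(t)=\ell\,\chi\Bigl(\frac{w_k(t)-b_k}{\varepsilon}\Bigr),\qquad
 a(0)=0,\qquad a(1)=\ell,\qquad |a|\le|\ell| .
\]
Let $\tilde\theta$ be the lift of $\tilde w$, and set
$\vartheta(t)=\Phi_j^{-a(t)}(\tilde\theta(t))$. The field $X_j$ is invariant under
its own flow. Hence the two terms containing $\dot a$ cancel when we
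differentiate, leaving
\[
 \dot\vartheta=\sum_i\dot w_i\,\bigl((\Phi_j^{-a(t)})_*X_i\bigr)(\vartheta),
 \qquad\vartheta(0)=\theta_0 .
\]
This is the equation for $\theta$ except on
$I_\varepsilon=\{t:|w_k(t)-b_k|<\varepsilon\}$. The measure $|I_\varepsilon|$ tends
to zero. The pushed-forward fields are bounded uniformly for $|a|\le|\ell|$, and
the $X_i$ are globally Lipschitz. So, with constants independent of $\varepsilon$,
\[
 |\vartheta(t)-\theta(t)|\le c_1|I_\varepsilon|+c_2\int_0^t|\vartheta-\theta| .
\]
Gronwall's inequality gives $\vartheta\to\theta$ uniformly. For small
$\varepsilon$ the path $\vartheta$ stays in $\mathcal B(\rho)$, so
$\tilde\theta=\Phi_j^{a}(\vartheta)$ stays in $\mathcal B(\rho+\kappa|\ell|)$. Its
endpoint $\Phi_j^\ell(\vartheta(1))$ tends to $\Phi_j^\ell(\theta(1))$. This proves
the inclusion.

Short straight arcs show that $\theta_0\in\overline{\mathcal A(\rho')}$ for every
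$\rho'>0$. The assertion about words follows by induction.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:orbit}}\label{pf:orbit}
\begin{proof}
For each finite sequence of indices, consider the endpoint map
$E(\ell)=\Phi_{j_k}^{\ell_k}\cdots\Phi_{j_1}^{\ell_1}(\theta_0)$. Let
$p(\varepsilon)$ be the largest rank of $DE(\ell)$ over all such maps and all $\ell$
with $\sum|\ell_i|<\varepsilon$. This is a bounded, nondecreasing, integer-valued
function. So $p(\varepsilon)=p(2\varepsilon)=:p$ for some
$\varepsilon<\varepsilon_0/2$.

Choose $E$ and $\ell^*$ of length less than $\varepsilon$ attaining rank $p$. Let
$\Psi$ be the diffeomorphism given by this word at $\ell^*$, and put
$E'=\Psi^{-1}\circ E$. Then $E'(\ell^*)=\theta_0$. Near $\ell^*$, the map $E'$ has
constant rank $p$, and its values are endpoints of words of length less than
$2\varepsilon$. It maps a small neighborhood of $\ell^*$ onto an embedded
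$p$-dimensional submanifold $L$.

For small $t$, the map $(\ell,t)\mapsto\Phi_j^t(E'(\ell))$ also consists of words
of length less than $2\varepsilon$, so it has rank at most $p$. At $t=0$ the image
of its differential contains both $T_{E'(\ell)}L$ and $X_j(E'(\ell))$. Hence $X_j$
is tangent to $L$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:bridge}}\label{pf:bridge}
\begin{proof}
Only the implications from $\Oall$ need proof. If $q=0$, then $M=0$ locally and
there is nothing to show. Let $q\ge1$, and take $\rho_0$ so small that
$\mathcal B(\rho_0)$ lies in the neighborhood from $\Oall$.

Let $\Sigma(b)$ be the endpoint of the lift of $t\mapsto tb$. This is a smooth map
on $\R^q$. For small $b$ we have $\pi(\Sigma(b))=b$, and Lemma~\ref{lem:arc} gives
$M(\Sigma(b))=K(\Gamma(b))$. For $b=0$ this is closure at the initial time. Choose
$\rho<\rho_0$ so that these identities hold for all $b\in\pi(\mathcal B(\rho))$.
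For $\theta\in\mathcal A(\rho)$, Lemma~\ref{lem:arc} then gives
\begin{equation}\label{eq:descend}
 M(\theta)=K(\Gamma(\pi(\theta)))=M(\Sigma(\pi(\theta))).
\end{equation}
The two outer expressions are continuous in $\theta$, so they agree on
$\overline{\mathcal A(\rho)}$. As $\pi$ is an affine function of $\phi$, the last
expression is $\overline K(\phi(\theta))$ for a globally smooth $\overline K$.

Take $L$ from Lemma~\ref{lem:orbit} with $\varepsilon_0=\rho/\kappa$. If $q\ge2$,
Lemma~\ref{lem:shear} gives $L\subset\overline{\mathcal A(\rho)}$. If $q=1$, each
point of $L$ is $\Phi_1^b(\theta_0)=\Sigma(b)$ with $b=\pi(\theta)$, so the outer
expressions in \eqref{eq:descend} agree there directly. In both cases
\[
 M=\overline K\circ\phi\qquad\text{on }L .
\]

Choose an open set $\mathcal V\ni\theta_0$ inside $\mathcal B(\rho)$ in which
$L\cap\mathcal V$ is closed. The fields $\nabla\phi_i$ are combinations of the
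$X_j$, so they are tangent to $L$. By uniqueness for ordinary differential
equations, a solution of $\dot\theta=D\phi^\top g(t)$ from $\theta_0$ stays in $L$
until it leaves $\mathcal V$. This proves $\Tdep$.

Suppose the Lie rank is a constant $p$ near $\theta_0$. The Lie distribution is
then a smooth involutive subbundle. Frobenius' theorem gives a box with smooth
conservation laws $h$, in which $L'=\{h=h(\theta_0)\}$ is a $p$-dimensional
submanifold. Take $\rho$ so small that $\mathcal B(\rho)$ lies in this box. Words
of length less than $\rho/\kappa$ stay in the box and conserve $h$, so
$L\subset L'$. All brackets of the $\nabla\phi_i$ are tangent to $L$, so
$\dim L\ge p$. Thus $L$ is a neighborhood of $\theta_0$ in $L'$, which proves
$\Imet$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:sharp}}\label{pf:sharp}
\begin{proof}
Take $n=2$ and $m=1$. For $r=1$, let $U_0=(1,0)^\top$ and $V_0=0$. This has type 3
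with $s=1$. At every $F\ne0$ the Lie distribution
$\{TF:T\in\mathfrak o(2,1)\}$ is the plane $J$-orthogonal to $F$, so the Lie rank is
locally constant.

For $r=2$, let $U_0=\diag(2,0)$ and $V_0=(1,0)$. This has type 2 with $c=3$ and
$s=1<r$. By \eqref{eq:rank}, $D\phi$ has rank two near $F_0$.

In both examples Theorem~\ref{thm:class} gives $\Oall$ and excludes $\Imet$.
\end{proof}

\end{document}
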